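# Full Nesterov–Todd steps for circular cone optimization: $O(1)$ factorizations and $O(\sqrt{Nd})$ back-solves per digit from a well-centered start

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic full Nesterov–Todd (NT) step method, in exact real arithmetic, for linear optimization over a product of $N$ circular cones of dimension at most $d$. From any strictly feasible pair with duality gap $g_0$, it reaches gap $\epsilon$ in $O(\log(g_0/\epsilon))$ iterations, each of which factors one NT system. If the start is well centered, the right-hand side of that system is found with $O(\sqrt{Nd})$ back-solves and $O(Nd)$ further operations per back-solve. For cones of bounded dimension, the method then keeps the $O(\sqrt N\log(g_0/\epsilon))$ linear solves of the short-step method and saves a factor of order $\sqrt N$ in factorizations. A variant needs $O(N)$ back-solves per iteration from such a start, whatever the dimensions. For $d\ge2$ we prove a matching lower bound: a deterministic method that sees the constraints only through the NT system of its starting point needs $\Omega(\min\{N,\sqrt{Nd}\})$ back-solves in the worst case to reduce the gap by a quarter.

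**Keywords:** Circular cone optimization, Full Nesterov–Todd step, Long-step interior-point methods, Reuse of factorizations

**Mathematics Subject Classification:** 90C51, 90C60

## 1. Introduction

A circular cone optimization (CCO) problem asks for the minimum of a linear function over those points of an affine space that lie in a product of circular cones. The circular cone of dimension $k$ and angle $\theta\in(0,\frac\pi2)$ is
$$\mathcal Q^k_\theta:=\{(x_0;\bar x)\in R\times R^{k-1}:\ x_0\ge\cot(\theta)\|\bar x\|\}.$$
Friction cones in $R^3$ are the standard example. Put
$$\mathcal Q:=\mathcal Q^{n_1}_{\theta_1}\times\dots\times\mathcal Q^{n_N}_{\theta_N},\qquad n:=\sum_jn_j,\qquad d:=\max_jn_j .$$
Let $\Theta$ be block diagonal with blocks $\mathrm{diag}(1,\cot(\theta_j)I_{n_j-1})$, and let $\langle x,s\rangle_\theta:=x^T\Theta^2s$ be the circular inner product of Alzalg [1]. For a matrix $A$ of full row rank, we study the pair
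$$\min\{\langle c,x\rangle_\theta:\ A\Theta^2x=b,\ x\in\mathcal Q\},\tag{P}$$
$$\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal Q\}.\tag{D}$$
Linear optimization (LO) and second-order cone optimization are special cases.

The full-step interior-point method (IPM) of Roos, Terlaky and Vial [18] for LO has been carried over to second-order and symmetric cones [19, 21] by means of the Nesterov–Todd (NT) scaling [17]. Kheirfam [11, Theorem 1] proved that $O(\sqrt N\log(g_0/\epsilon))$ full NT steps take a CCO problem from a nearly central pair with duality gap $g_0$ to a pair with gap $\epsilon$. A later search direction [12] also matches this bound.

Each iteration of these methods does two kinds of work. It forms and factors a new NT system, which we call a *factorization*. It then applies the factors to a right-hand side, which we call a *solve*. A factorization is usually far more expensive than a solve. Reducing the gap by a constant factor takes $O(\sqrt N)$ of each.

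There have been many attempts to lower this cost. Karmarkar [10] replaced factorizations by rank-one updates. Gondzio's correctors [6] use several solves per factorization and are effective in practice. The splitting-based IPM of Lin et al. [14] keeps one factorization, but its bound is polynomial in $1/\epsilon$. For LO, Lee and Sidford [13] replaced $\sqrt N$ by $\sqrt{\mathrm{rank}A}$ up to logarithms, with a new system at each step. Dynamic data structures give fast algorithms for dense second-order cone problems [20] and for particular sparsity patterns [2, 7].

The closest work is that of Jiang, Kyng and Zöcklein [8]. They showed that one matrix inversion suffices for a constant-factor gap reduction in LO. They express the next central point through a fixed-point equation, built from a reflection and the Chen–Harker–Kanzow–Smale smoothing function, and solve it by a randomized coordinate method. The $n\times n$ reflection is formed explicitly, which amounts to $n$ solves. Such a long step for LO can also be posed as a matrix game with accuracy of order $1/n$. The matrix-game bound of Karmarkar, O'Carroll and Sidford [9] would then give $\tilde O(n^{2/3})$ solves.

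We show that, for cones of bounded dimension, the factorizations can be saved with no increase in the order of the number of solves. Our method takes $O(\log(g_0/\epsilon))$ full NT steps from any strictly feasible pair, with one factorization per step. Every feasible move is an NT direction for some right-hand side, so the substance of the result is the cost of finding that right-hand side. Under the starting hypothesis of [11], we prove the following (Theorem 1 and Corollary 1).

- Each step needs $O(\sqrt{Nd})$ solves and $O((Nd)^{3/2})$ other operations.
- After the first $\lceil\log_2d\rceil$ steps, $Nd$ may be replaced by $n$.
- A variant needs $O(N)$ solves per step, independently of the dimensions.

Theorem 2 shows that $\min\{N,\sqrt{Nd}\}$ is the right order for deterministic methods that access the constraints only through the NT system of their starting point.

The bounds hold for any exact linear solver, in real arithmetic with square roots. We do not claim to improve the operation counts of the specialized algorithms in [2, 7, 8, 20], or the number of solves in [13] when the rank is small. Constants are not optimized.

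We use the fixed-point map of [8], written in the Jordan algebra. Iterating it is Peaceman–Rachford splitting [15]. The new ingredient is the way in which it is iterated. Blocks that grow large are updated more often, using a small stored submatrix of the reflection, and an energy inequality shows that few blocks ever grow large. Updating components at different rates is an idea from multirate integration [5], and the energy bookkeeping resembles that of wave digital filters [4]. Learning part of a matrix from products and treating that part separately also occurs in [9].

Section 2 collects the algebraic tools. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 contains the complexity bound and the lower bound.

We write $x^j$ for the $j$th block of $x$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The relations $x\succeq s$ and $x\succ s$ mean that $x-s$ lies in the cone and in its interior, respectively.

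## 2. Algebraic properties of the circular cone

The substitution $(x,s,c,A)\mapsto(\Theta x,\Theta s,\Theta c,A\Theta)$ turns (P) and (D) into the same problems with all angles equal to $\pi/4$. It preserves feasibility and the duality gap, and it maps the circular Jordan algebra of [1, 11] isomorphically onto the algebra below. We therefore assume from now on that $\Theta=I$.

In this section we consider a single block. On the product, all operations act blockwise. The Jordan product is
$$x\circ s=(x^Ts;\ x_0\bar s+s_0\bar x),$$
with identity $e=(1;0)$. The eigenvalues of $x$ are $x_0\pm\|\bar x\|$, and $x\succeq0$ exactly when both are nonnegative. Functions of $x$ are defined by applying them to the eigenvalues in the spectral decomposition. Every eigenvalue $\lambda$ of $x$ satisfies
$$|\lambda|\le\sqrt2\,\|x\|.\tag1$$

Put $L(x)s:=x\circ s$ and $P(x):=2L(x)^2-L(x^2)$. We use the following standard facts [3, Chapters II and III]. The matrix $P(q)$ is symmetric and maps the cone into itself for every $q$. For invertible $q$ and $s$, the matrices $L(s)$ and $L(s^{-1})$ commute, and
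$$P(q)^{-1}=P(q^{-1}),\qquad (P(q)s)^{-1}=P(q^{-1})s^{-1},\qquad P(s^{-1})s=s^{-1}.\tag2$$

For $a>0$, call a pair $(x,s)$ *$a$-central* if $x,s\succ0$ and $x\succeq a^2s^{-1}$.

**Lemma 1.** *Let $a>0$, let $z$ be arbitrary, and put $\varphi=(z^2+a^2e)^{1/2}$. Then $\|\varphi\|^2=\|z\|^2+a^2$, and $(\varphi+z,\varphi-z)$ is $a$-central.*

*Proof.* The first claim follows from $\|x\|^2=\langle e,x^2\rangle$. The elements $\varphi\pm z$ share a Jordan frame with $z$. Their eigenvalues $\sqrt{\lambda^2+a^2}\pm\lambda$ are positive and have product $a^2$. Hence $\varphi+z=a^2(\varphi-z)^{-1}$. □

**Lemma 2.**

(i) *If finitely many pairs $(x_i,s_i)$ are $a_i$-central and $\alpha_i>0$, then $(\sum\alpha_ix_i,\sum\alpha_is_i)$ is $(\sum\alpha_ia_i)$-central.*

(ii) *If $x\succeq ae$ and $s\succeq ae$, then $(x,s)$ is $a$-central. A pair $(v,v)$ is $a$-central if and only if $v\succeq ae$.*

(iii) *For $q\succ0$, the pair $(x,s)$ is $a$-central if and only if $(P(q)x,P(q^{-1})s)$ is.*

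*Proof.* For $s\succ0$ and any $q$,
$$\big(L(q)L(s^{-1})+L(s^{-1})L(q)-L(q\circ s^{-1})\big)s=q+L(s^{-1})L(s)q-L(s)L(s^{-1})q=q .$$
Expanding $P$ therefore gives
$$0\preceq P(q-as^{-1})s=P(q)s-2aq+a^2s^{-1}.$$
In (i), it follows that $x_i-2a_iq+P(q)s_i\succeq0$ for all $q$. Let $x,s,a$ be the three weighted sums. Then $x-2aq+P(q)s\succeq0$, and the choice $q=as^{-1}$ gives $x\succeq a^2s^{-1}$.

In (ii), $a^2s^{-1}\preceq ae\preceq x$. Also, for $v\succ0$, the relation $v\succeq a^2v^{-1}$ says that each eigenvalue of $v$ is at least $a$.

For (iii), (2) gives $P(q)x-a^2(P(q^{-1})s)^{-1}=P(q)(x-a^2s^{-1})$, and $P(q)$ is an automorphism of the cone. □

## 3. A long-step feasible full NT-step algorithm

### 3.1. The weighted central path

A feasible triple $(x,y,s)$ has duality gap $\langle c,x\rangle-b^Ty=\langle x,s\rangle$. It is *strictly feasible* if $x,s\succ0$. We give block $j$ a weight $\omega_j$ with $1\le\omega_j\le n_j$, and put
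$$W:=\sum_j\omega_j,\qquad \kappa:=\max_j\frac{n_j}{\omega_j}\ge1 .$$
The weighted central path consists of the strictly feasible triples with $x^j\circ s^j=\mu\omega_je$ for all $j$ and some $\mu>0$. The algorithm aims at points of this path but need not come close to them. The weights serve only to replace $Nd$ by $n$ when the dimensions are unequal.

### 3.2. The Nesterov–Todd search direction

Let $(x,y,s)$ be strictly feasible. Let $w\succ0$ be its NT scaling point, defined by $P(w)s=x$, and put $G:=P(w^{1/2})$. For $\mu>0$ define
$$v:=G^{-1}x/\sqrt\mu=Gs/\sqrt\mu ,$$
so that $\|v\|^2=\langle x,s\rangle/\mu$. The NT system with right-hand side $p$ is
$$AGd_x=0,\qquad (AG)^T\frac{\Delta y}{\sqrt\mu}+d_s=0,\qquad d_x+d_s=p .\tag3$$
The full step is
$$x_+=\sqrt\mu\,G(v+d_x),\qquad y_+=y+\Delta y,\qquad s_+=\sqrt\mu\,G^{-1}(v+d_s).\tag4$$
It preserves the linear constraints for every $p$. The choice in [11] is $p=v^{-1}-v$.

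A *factorization* is whatever preparation the linear solver needs for a given $G$, for example a Cholesky factorization of $AG^2A^T$. A *solve* is the subsequent solution of (3) for one vector $p$.

The vectors $d_x$ and $d_s$ are the orthogonal projections of $p$ onto $\ker(AG)$ and its orthogonal complement. Thus
$$Rp:=d_x-d_s$$
defines a symmetric orthogonal matrix $R$, and a product with $R$ costs one solve. Define
$$f(z)^j:=\big((z^j)^2+4\omega_je\big)^{1/2},\qquad T(z):=R\big(f(z)-v\big),\qquad E:=\|v\|^2+4W .$$
If $z=T(z)$, then $(f(z)+z,f(z)-z)$ is the scaled point of the weighted central path with parameter $4\mu$. We need only one property of $T$. By Lemma 1 and the orthogonality of $R$,
$$\|T(z)\|^2-\|z\|^2=E-2\langle v,f(z)\rangle\qquad\text{for all }z\in R^n.\tag5$$

### 3.3. Proximity measure

Let $\sigma_j(x,s)$ be the largest $a^2$ for which $(x^j,s^j)$ is $a$-central. By Lemma 2,
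$$\sigma_j(x,s)=\mu\,\lambda_{\min}(v^j)^2 .$$
We measure centrality by
$$\gamma(x,s):=\frac{\langle x,s\rangle}{N\min_j\sigma_j(x,s)},$$
and call a start *well centered* if $\gamma$ is bounded by an absolute constant.

In [11] the start satisfies $\langle x,s\rangle=N\mu$ and $\delta(x,s;\mu)<1$, where $4\delta^2$ is the sum of $(\lambda^{-1}-\lambda)^2$ over all eigenvalues $\lambda$ of $v$. Each eigenvalue then exceeds $\sqrt2-1$, so $\gamma<6$.

At each iteration we choose
$$\mu:=\min\Big\{\min_j\frac{\sigma_j(x,s)}{\omega_j},\ \frac{\langle x,s\rangle}{16W}\Big\}.\tag6$$
With this choice,
$$v^j\succeq\sqrt{\omega_j}\,e\quad\text{for all }j,\qquad \Gamma:=\frac{\|v\|^2}{W}\ge16 .\tag7$$

### 3.4. The algorithm

We first explain the idea for unit weights. Along the iteration $z_{i+1}=T(z_i)$ with $z_0=0$, the average of the first $k$ residuals $T(z_i)-z_i$ is $z_k/k$. It will be enough to make each block of this average smaller than a constant. A block of size $\rho$ thus needs about $\rho$ updates. Blocks can reach size of order $N$, but few do, so we update the large ones more often.

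Fix a parameter $M\ge1$. For $\ell=0,1,\dots$ define a duration and a radius by
$$h_\ell:=\frac{4^{-\ell}}{12M},\qquad \rho_\ell:=3^\ell M .$$
Each block $j$ has a *level* $\ell_j\ge0$. Put $J_\ell:=\{j:\ell_j\ge\ell\}$. We write $z_{[\ell]}$ for the restriction of a vector to the blocks in $J_\ell$, and $R_\ell$ for the corresponding principal submatrix of $R$.

Products with $R_0=R$ are computed by solves. The matrix $R_1$ is stored, and it contains every $R_\ell$ with $\ell\ge1$. A vector $z$ is *admissible* if $\|z^j\|\le\rho_{\ell_j}\sqrt{\omega_j}$ for each of its blocks.

The following procedure changes the part $z_{[\ell]}$ of a global vector $z$. It returns a duration $t$, a vector $u$ indexed by $J_\ell$, and possibly one *marked* block. It does not change any level.

---

**Procedure** $\mathrm{Advance}(\ell,g)$

1. If $J_\ell=\emptyset$, return $t=h_\ell$, the empty vector, and no mark.
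2. Set $\hat z:=z_{[\ell]}$ and $g':=(R_\ell f(\hat z)+g)_{[\ell+1]}-R_{\ell+1}f(\hat z_{[\ell+1]})$.
3. Call $\mathrm{Advance}(\ell+1,g')$ four times, stopping early if a call returns a mark. Let $t$ and $u_{[\ell+1]}$ be the sums of the returned durations and vectors. Keep the mark, if there is one.
4. Set $u^j:=tf(\hat z)^j$ for all $j$ with $\ell_j=\ell$. Then, for these $j$, set
$$z^j:=\hat z^j+h_\ell^{-1}\,(R_\ell u+tg-t\hat z)^j .$$
5. If $z$ is not admissible, find the largest $\alpha\in[0,1]$ for which $\hat z+\alpha(z_{[\ell]}-\hat z)$ is admissible. Replace $z_{[\ell]}$ by this vector and $(t,u)$ by $(\alpha t,\alpha u)$. Discard any earlier mark, and mark a block $j$ with $\ell_j=\ell$ and $\|z^j\|=\rho_\ell\sqrt{\omega_j}$.
6. Return $t$, $u$ and the mark, if there is one.

---

**Procedure** $\mathrm{Direction}(M)$

1. Set $z:=0$, $t:=0$, $u:=0$, $g:=-Rv$, and $\ell_j:=0$ for all $j$.
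2. While $t<1$:
   - Call $\mathrm{Advance}(0,g)$, and add the returned duration and vector to $t$ and $u$.
   - If a block $j$ is marked, *promote* it, that is, increase $\ell_j$ by one. If its new level is 1, compute its $n_j$ columns of $R$ by $n_j$ solves. Use them and the symmetry of $R$ to enlarge $R_1$.
3. Return $p:=u/t-v$.

---

**Algorithm:** *Long-step primal–dual feasible IPM*

**Input:** an accuracy $\epsilon>0$ and a strictly feasible triple $(x^0,y^0,s^0)$.

Start from $(x^0,y^0,s^0)$. For $k=0,1,\dots$, as long as $\langle x,s\rangle>\epsilon$:

1. Set $\omega_j:=\min\{n_j,2^k\}$. Compute $w$, the value $\mu$ in (6), and $v$.
2. Factor the system (3).
3. Compute $p:=\mathrm{Direction}(M)$ with $M=\sqrt{\kappa E}$.
4. Solve (3) and take the full step (4).

---

The *dimension-free variant* uses $\omega_j=1$ and $M=33E$ in every iteration.

## 4. Analysis of the algorithm

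We first analyze the two procedures. We then show that the full step is strictly feasible and reduces the gap by a constant factor.

### 4.1. Properties of the right-hand side

All measures below are nonnegative and finitely supported on $R^n$, so the integrals are finite weighted sums. The algorithm does not store them.

**Lemma 3.** *Suppose that $\mathrm{Advance}(\ell,g)$ is called with $z$ admissible, and that*
$$T(\zeta)_{[\ell]}=R_\ell f(\zeta_{[\ell]})+g\quad\text{for all }\zeta\text{ that agree with }z\text{ outside }J_\ell .\tag8$$
*Let $\tilde z$ be the global vector on return. Then the following hold.*

(i) *The vector $\tilde z$ is admissible and $0\le t\le h_\ell$. If there is no mark, then $t=h_\ell$. If $j$ is marked, then $\|\tilde z^j\|=\rho_{\ell_j}\sqrt{\omega_j}$.*

(ii) *There is a measure $\nu$ of mass $t$, supported on vectors that agree with $z$ outside $J_\ell$, such that $u=\int f(\zeta_{[\ell]})\,d\nu$ and, for all $j\in J_\ell$,*
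$$h_{\ell_j}(\tilde z^j-z^j)=\int\big(T(\zeta)^j-\zeta^j\big)\,d\nu,\tag9$$
$$h_{\ell_j}\big(\|\tilde z^j\|^2-\|z^j\|^2\big)\le\int\big(\|T(\zeta)^j\|^2-\|\zeta^j\|^2\big)\,d\nu.\tag{10}$$

*Proof.* We use downward induction on $\ell$. If $J_\ell$ is empty, let $\nu$ be the point mass $h_\ell$ at $z$.

Suppose that $J_\ell$ is not empty. If $\zeta$ agrees with $z$ outside $J_{\ell+1}$, then
$$T(\zeta)_{[\ell+1]}=T(z)_{[\ell+1]}+R_{\ell+1}\big(f(\zeta_{[\ell+1]})-f(z_{[\ell+1]})\big)=R_{\ell+1}f(\zeta_{[\ell+1]})+g'.$$
The calls in step 3 preserve admissibility and change nothing outside $J_{\ell+1}$. Hence the induction hypothesis applies to each of them.

Let $\nu$ be the sum of their measures. Its mass is $t\le4h_{\ell+1}=h_\ell$, with equality if no call returned a mark. For $j\in J_{\ell+1}$, relations (9) and (10) hold after step 3 by telescoping.

Now let $\ell_j=\ell$. On the support of $\nu$ we have $\zeta^j=z^j$. So after step 4 we have $u=\int f(\zeta_{[\ell]})\,d\nu$, and (8) gives $R_\ell u+tg=\int T(\zeta)_{[\ell]}\,d\nu$. The new value of block $j$ is therefore
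$$\Big(1-\frac t{h_\ell}\Big)z^j+\frac1{h_\ell}\int T(\zeta)^j\,d\nu .$$
This proves (9). The expression is a convex combination, so (10) follows from the convexity of $\|\cdot\|^2$. If step 5 does not shorten the move, both claims are proved.

If it does, replace $\nu$ by $\alpha\nu$. Relation (9) is preserved by linearity. Relation (10) is preserved because
$$\|q+\alpha(q'-q)\|^2-\|q\|^2\le\alpha(\|q'\|^2-\|q\|^2).$$
The admissible values of $\alpha$ form a closed interval that contains 0 but not 1. The blocks in $J_{\ell+1}$ satisfy their bounds for every $\alpha\in[0,1]$, by convexity. At the largest admissible $\alpha$, some block of level $\ell$ must therefore attain its bound, and this block can be marked. □

For a set $J$ of blocks, write $\omega(J):=\sum_{j\in J}\omega_j$.

**Lemma 4.** *Procedure $\mathrm{Direction}(M)$ terminates, and throughout its execution*
$$\sum_{\ell\ge0}\Big(\frac94\Big)^\ell\omega(J_{\ell+1})\le\frac{32E}{M}.\tag{11}$$
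*There is a probability measure $\bar\nu$ with the following property. Put $z_{\rm av}=\int\zeta\,d\bar\nu$ and $f_{\rm av}=\int f(\zeta)\,d\bar\nu$. Then the output is $p=f_{\rm av}-v$, and*
$$\langle v,f_{\rm av}\rangle\le\frac E2,\tag{12}$$
$$Rp=z_{\rm av}+r,\qquad\text{where }\ \|r^j\|\le\frac{\sqrt{\omega_j}}3\ \text{ for all }j.\tag{13}$$

*Proof.* Condition (8) holds for $\ell=0$ and $g=-Rv$, and promotions preserve admissibility. So Lemma 3 applies to every call. Let $\nu$ be the sum of the measures of the calls made so far. Its mass is $t$, and $u=\int f(\zeta)\,d\nu$.

Consider the energy
$$V:=\sum_jh_{\ell_j}\|z^j\|^2 ,$$
which is initially zero. Sum (10) over all blocks and use (5). A call that returns $(t',u')$ then increases $V$ by at most $t'E-2\langle v,u'\rangle$. By Lemma 3(i), promoting block $j$ from level $\ell$ decreases $V$ by exactly
$$(h_\ell-h_{\ell+1})\rho_\ell^2\,\omega_j=\frac M{16}\Big(\frac94\Big)^\ell\omega_j .$$
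The blocks that have been promoted from level $\ell$ are those in $J_{\ell+1}$. After each pass through the loop we therefore have
$$V+\frac M{16}\sum_{\ell\ge0}\Big(\frac94\Big)^\ell\omega(J_{\ell+1})+2\langle v,u\rangle\le tE.\tag{14}$$
All three terms on the left are nonnegative, since $v,u\succeq0$. Also $t<1+h_0<2$. This proves (11).

Since $\omega_j\ge1$, inequality (11) allows at most $32E/M$ promotions. Every pass without a promotion adds $h_0$ to $t$. The loop therefore ends after at most
$$12M+1+32E/M\tag{15}$$
passes. At that point $t\ge1$. Put $\bar\nu:=\nu/t$. Then $f_{\rm av}=u/t$, and (12) follows from (14).

To prove (13), note that $Rp=\int T(\zeta)\,d\bar\nu$. Hence $tr=\int(T(\zeta)-\zeta)\,d\nu$. Fix a block $j$, and let $m$ be its final level. For $\ell<m$, let $q_\ell$ be the value of $z^j$ when it is promoted from level $\ell$. Let $q_m$ be its final value, and put $q_{-1}=0$. Summing (9) over all calls gives
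$$t\,r^j=\sum_{\ell=0}^mh_\ell(q_\ell-q_{\ell-1})=\sum_{\ell<m}(h_\ell-h_{\ell+1})q_\ell+h_mq_m .$$
Admissibility gives $\|q_\ell\|\le\rho_\ell\sqrt{\omega_j}$. Since $t\ge1$,
$$\|r^j\|\le\sqrt{\omega_j}\sum_{\ell\ge0}h_\ell\rho_\ell=\frac{\sqrt{\omega_j}}{12}\sum_{\ell\ge0}\Big(\frac34\Big)^\ell=\frac{\sqrt{\omega_j}}3 .\qquad\square$$

### 4.2. Feasibility of the full NT step

**Lemma 5.** *The full step (4) with $p=\mathrm{Direction}(M)$ is strictly feasible, and*
$$\sigma_j(x_+,s_+)\ge\frac{25}{16}\,\mu\omega_j\qquad\text{for all }j.$$

*Proof.* We have $d_x=(p+Rp)/2$ and $d_s=(p-Rp)/2$. By Lemma 4,
$$v+d_x=\tfrac12(v+r)+\tfrac12(f_{\rm av}+z_{\rm av}),\qquad v+d_s=\tfrac12(v-r)+\tfrac12(f_{\rm av}-z_{\rm av}).$$

Fix $j$. By (1) and (13), the eigenvalues of $r^j$ are at most $\frac{\sqrt2}3\sqrt{\omega_j}<\frac12\sqrt{\omega_j}$ in absolute value. With (7), this gives $v^j\pm r^j\succeq\frac12\sqrt{\omega_j}\,e$. By Lemma 2(ii), the pair $(v^j+r^j,v^j-r^j)$ is $\frac12\sqrt{\omega_j}$-central.

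By Lemma 1, every pair $(f(\zeta)^j+\zeta^j,f(\zeta)^j-\zeta^j)$ is $2\sqrt{\omega_j}$-central. By Lemma 2(i), so is their average $(f_{\rm av}^j+z_{\rm av}^j,f_{\rm av}^j-z_{\rm av}^j)$.

A second use of Lemma 2(i) shows that $((v+d_x)^j,(v+d_s)^j)$ is $\frac54\sqrt{\omega_j}$-central. By (4) and Lemma 2(i) and (iii), the pair $(x_+^j,s_+^j)$ is $\frac54\sqrt{\mu\omega_j}$-central. In particular, both of its members are interior. □

### 4.3. Global convergence of the algorithm

**Lemma 6.** *After the full step,*
$$\langle x_+,s_+\rangle\le\tfrac58\langle x,s\rangle .$$
*If the next weights satisfy $\omega_j\le\omega_j^+\le2\omega_j$, then the next value of $\Gamma$ satisfies $\Gamma_+\le\max\{16,\frac45\Gamma\}$.*

*Proof.* Since $\langle d_x,d_s\rangle=0$, relations (12) and (7) give
$$\frac{\langle x_+,s_+\rangle}{\mu}=\|v\|^2+\langle v,p\rangle=\langle v,f_{\rm av}\rangle\le\frac{\|v\|^2+4W}2\le\frac58\|v\|^2 .$$
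This is the first claim. By (6),
$$\Gamma_+=\max\Big\{16,\ \frac{\langle x_+,s_+\rangle}{W_+}\max_j\frac{\omega_j^+}{\sigma_j(x_+,s_+)}\Big\}.$$
We have $W_+\ge W$. By the first claim and Lemma 5, the second entry is at most $\frac58\mu\Gamma\cdot\frac{32}{25\mu}=\frac45\Gamma$. □

## 5. Complexity of the algorithm

### 5.1. The upper bound

**Lemma 7.** *Put $D:=\kappa E/M$. Procedure $\mathrm{Direction}(M)$ uses at most $24M+96D+3$ solves. Apart from these, it uses $O((M+D)(n+D^2))$ operations and $O(n+D^2)$ storage.*

*Proof.* Let $D_\ell$ be the total dimension of the blocks in $J_\ell$. By (11),
$$D_\ell\le\kappa\,\omega(J_\ell)\le32D\,(4/9)^{\ell-1}\qquad(\ell\ge1).$$
By (15), there are at most $12M+1+32D$ calls at level 0. Each uses two solves, one in step 2 and one in step 4. Calls at higher levels use none. One solve gives $g$, and at most $32D$ solves build $R_1$. Adding these gives the stated count.

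Evaluating $f$ takes linear time. So does step 5, which requires one quadratic equation per block. Excluding its solves and subcalls, a call at level 0 costs $O(n+D_1^2)$. A call at level $\ell\ge1$ with $J_\ell\ne\emptyset$ costs $O(D_\ell^2)$. Calls with $J_\ell=\emptyset$ are charged to their callers.

Each call at level 0 generates at most $4^\ell$ calls at level $\ell$, and
$$\sum_{\ell\ge1}4^\ell D_\ell^2\le4(32D)^2\sum_{\ell\ge1}\Big(\frac{64}{81}\Big)^{\ell-1}=O(D^2).$$
This proves the operation count. The storage consists of $R_1$ and a bounded number of vectors at each level. □

We can now state the main result.

**Theorem 1.** *Let $(x^0,y^0,s^0)$ be strictly feasible for (P) and (D). Let $\gamma=\gamma(x^0,s^0)$ and $0<\epsilon<\langle x^0,s^0\rangle_\theta$. In exact real arithmetic, the Algorithm returns a strictly feasible triple with $\langle x,s\rangle_\theta\le\epsilon$ after at most*
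$$K=\Big\lceil\frac{\log(\langle x^0,s^0\rangle_\theta/\epsilon)}{\log(8/5)}\Big\rceil$$
*full NT steps, each with one factorization.*

*Iteration $k$ uses at most $120M_k+4$ solves, $O(M_k^3)$ other operations and $O(M_k^2)$ additional storage, where*
$$M_k^2\le\frac54\max\Big\{16,\Big(\frac45\Big)^k\gamma\Big\}\cdot\begin{cases}Nd&\text{for all }k,\\ n&\text{for }k\ge\log_2d.\end{cases}$$
*In particular, the total number of solves is $O\big(\sqrt{Nd}\,(K+\sqrt\gamma)\big)$.*

*The dimension-free variant has the same bound $K$ on steps and factorizations. It uses $O(N(K+\gamma))$ solves and $O(nN(K+\gamma))$ other operations.*

*Proof.* Strict feasibility and the bound $K$ follow from Lemmas 5 and 6, for both variants. The first iteration has unit weights, so $\Gamma_0=\max\{16,\gamma\}$. Lemma 6 then gives $\Gamma_k\le\max\{16,(4/5)^k\gamma\}$. By (7), in iteration $k$,
$$20W\le E\le\tfrac54\Gamma_kW .$$

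If $2^k\le d$, then $\kappa=d/2^k$ and $W\le2^kN$, so $\kappa W\le Nd$. If $2^k\ge d$, then $\kappa W=n\le Nd$. This gives the bound on $M_k^2=\kappa E$. Moreover, $n\le\kappa W\le M_k^2$.

Apply Lemma 7 with $D=M=M_k$. The step itself needs one more solve, and computing $w$, $\mu$ and $v$ takes $O(n)$ operations. The total number of solves follows from $\sum_{k<K}\sqrt{\Gamma_k}=O(K+\sqrt\gamma)$.

In the dimension-free variant the right-hand side of (11) is less than 1, so no block is promoted. By (15), iteration $k$ has $O(E)=O(\Gamma_kN)$ passes. Each pass uses two solves and $O(n)$ other operations. Finally, $\sum_{k<K}\Gamma_k=O(K+\gamma)$. □

**Corollary 1.** *Suppose that $\langle x^0,s^0\rangle_\theta=N\mu^0$ and $\delta(x^0,s^0;\mu^0)<1$, as in [11]. Then the Algorithm uses at most $K$ factorizations and*
$$O\Big(\min\big\{\sqrt{Nd}\,K,\ \ \sqrt n\,K+\sqrt{Nd}\,\log d\big\}\Big)$$
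*solves. If $d$ is bounded, and a factorization and a solve cost at most $C_F$ and $C_S$ operations, then the total cost is*
$$O\Big(\big(C_F+\sqrt N\,(C_S+N)\big)K\Big).$$

*Proof.* By Section 3.3, $\gamma<6$. Apply Theorem 1. □

For bounded $d$, the corresponding cost given by [11, Theorem 1] is $O(\sqrt N\,(C_F+C_S+N)K)$.

### 5.2. A matching lower bound for one factorization

Consider the instances with $n_1=\dots=n_N=d$, $c=e$ and $b=Ae$. The triple $(e,0,e)$ lies on the central path and has gap $N$. A solve at this triple returns the projections $d_x$ and $d_s$ of a chosen vector onto $\ker A$ and its orthogonal complement.

By Theorem 1, $O(\min\{N,\sqrt{Nd}\})$ such solves suffice to find a feasible pair with gap at most $5N/8$. We show that this order cannot be improved. The proof uses a resisting oracle of the kind that Nemirovsky [16] used for linear equations.

**Theorem 2.** *Let $d\ge2$. Suppose that a deterministic method accesses the above instances only through at most $Q$ evaluations of the map $p\mapsto(d_x,d_s)$ at $(e,0,e)$. Suppose also that it always returns a feasible pair with $\langle x,s\rangle\le3N/4$. Then*
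$$6Q+10>\min\Big\{\frac N{512},\ \sqrt{\frac{N(d-1)}{512}}\Big\}.$$

*Proof.* Put $\Lambda:=6Q+10$ and suppose that the inequality fails. Let
$$k:=\Big\lceil\frac{\Lambda}{d-1}\Big\rceil,\qquad a:=16\sqrt{k\Lambda}.$$
Then $k\Lambda\le\Lambda^2/(d-1)+\Lambda\le N/256$.

*The instances.* Let $H:=(R^{d-1})^k$, whose dimension is at least $\Lambda$. Fix a unit vector $q_0\in H$. Split the cones into three groups of sizes $k$, $k$ and $N-2k$. For an orthogonal map $U$ of $H$ and $(t,\xi,\eta)\in R\times R^k\times H$, let $\Delta(t,\xi,\eta)$ be the vector with blocks

- $(\xi_j;\ (\eta+U\eta)^j)$ in the first group;
- $(0;\ (\eta-U\eta-taq_0)^j)$ in the second group;
- $-te$ in the third group.

Choose $A$ so that its kernel is the range of $\Delta$.

*Simulating solves.* The map $\eta\mapsto\Delta(0,0,\eta)$ is twice an isometry. Let $p_1,p_2\in H$ collect the barred parts of a vector $p$ in the first two groups. The projection of $p$ onto the range of this map is $\Delta(0,0,\eta)$, where
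$$4\eta=(p_1+p_2)+U^T(p_1-p_2),\qquad 4U\eta=U(p_1+p_2)+(p_1-p_2).$$
It requires two products with $U$ or $U^T$.

The $\xi$-directions are known and are orthogonal to the other generators of $\ker A$. The remaining generator $\Delta(1,0,0)$ is also known, and one projection of the above kind orthogonalizes it. Hence $Q$ solves can be simulated by $2Q+2$ products with $U$ or $U^T$.

If the output is $x=e+\Delta(t,\xi,\eta)$, then $t$ and $\eta$ can be read from $x$ without knowing $U$. The third group gives $t$, and the barred parts of the first two groups add up to $2\eta-taq_0$. We compute $\eta$ from the output in this way and ask for one more product, $U\eta$. After padding, there are exactly $2Q+3$ queries.

*Choosing $U$.* We maintain an orthonormal chain $q_\alpha,\dots,q_\beta$, initially just $q_0$, and commit to $Uq_i=q_{i+1}$ for $\alpha\le i<\beta$. When a vector is queried, append one member to the chain so that its span contains that vector. Then add one further member at each end. The queried vector now lies in the span of the interior members, so its images under $U$ and $U^T$ are determined.

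The final chain has $1+3(2Q+3)=\Lambda$ members, so the construction fits in $H$. Complete $U$ by setting $Uq_\beta=-q_\alpha$ and letting it be the identity on the orthogonal complement of the chain. All answers agree with this $U$. The output $x$ is therefore feasible for the resulting instance, with gap at most $3N/4$.

*The contradiction.* Put
$$\eta^*:=\frac a2\Big(\sum_{i\ge0}q_i-\sum_{i<0}q_i\Big),\qquad \xi_j^*:=\|(\eta^*+U\eta^*)^j\| .$$
Then $\eta^*-U\eta^*=aq_0$ and $\|\eta^*+U\eta^*\|\le a\sqrt\Lambda$. So $x^*:=e+\Delta(1,\xi^*,\eta^*)$ is feasible, and
$$\langle e,x^*\rangle\le2k+a\sqrt{k\Lambda}=2k+16k\Lambda\le N/8 .$$
Weak duality gives $\langle e,x\rangle\le\langle e,x^*\rangle+3N/4\le7N/8$. The third group contributes $(N-2k)(1-t)$ to $\langle e,x\rangle$, and the other contributions are nonnegative. Since $2k\le N/16$, it follows that $t\ge1/15$.

Feasibility of the second group gives
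$$\|\eta-U\eta-taq_0\|\le\sqrt k .$$
On the other hand, $\eta$ lies in the span of the interior members of the chain. Hence $\eta-U\eta$ is orthogonal to the unit vector $\Lambda^{-1/2}\sum_iq_i$. Taking the inner product with this vector gives
$$\|\eta-U\eta-taq_0\|\ge\frac{ta}{\sqrt\Lambda}=16t\sqrt k>\sqrt k ,$$
which is a contradiction. □

Theorem 2 concerns a single NT system. It does not restrict methods that refactor during the step, use randomness, or read the entries of $A$.
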